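# The Augmented Lagrangian at Almost Every Multiplier: A Normal Form for Semidefinite Programs with Quadratic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian of a nonlinear semidefinite program without convexity, constraint qualifications, strict complementarity or second order conditions. If the data are polynomials of degree at most two, then for each penalty parameter and almost every multiplier the augmented Lagrangian has the form $\text{const}+\|u\|^2-\|v\|^2+\|W_+\|^2$, in analytic coordinates, near each of its stationary points. Hence it satisfies a local Lipschitz error bound, and at each strict local minimizer it is smooth with a positive definite Hessian. For $C^2$ semialgebraic data and almost every multiplier, the error of the multiplier estimate is locally bounded by a multiple of the gradient. For almost every starting multiplier these properties hold in all subproblems of the exact algorithm, provided that its parameters come from a countable set and the dual step length avoids finitely many values for each penalty parameter. The unit step can be one of these values. For quadratic data we also show that a generic constant term in the constraint makes every strict local minimizer nondegenerate, strictly complementary and second order sufficient.

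**Key words:** semidefinite programming, augmented Lagrangian, genericity, error bound, Morse lemma.

## 1 Introduction

The method of multipliers replaces a constrained problem by a sequence of unconstrained ones [16], and its usefulness depends on how regular these subproblems are. We consider the problem

$$\min_{x\in\mathbf R^n}\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad G(x)\succeq0, \tag{1.1}$$

where $g:\mathbf R^n\to\mathbf R^l$, and $G$ takes values in the space $\mathcal S^m$ of symmetric $m\times m$ matrices. Put

$$\mathcal Y=\mathbf R^l\times\mathcal S^m,\qquad K=\{0\}\times\mathcal S^m_+,\qquad C=(g,G),$$

so that the constraint reads $C(x)\in K$. For $Y\in\mathcal Y$, let $Y_+$ be obtained by keeping the vector part of $Y$ and projecting its matrix part onto $\mathcal S^m_+$. The Lagrangian of (1.1) is $L(x,U)=f(x)-U\bullet C(x)$, and the augmented Lagrangian is

$$F(x,U,\tau)=f(x)+\frac1{2\tau}\Big[\|M_+(x,U,\tau)\|^2-\|U\|^2\Big],\qquad M(x,U,\tau)=U-\tau C(x),\quad\tau>0. \tag{1.2}$$

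Sun, Zhang and Wu [21] analyzed $F$ near a Karush–Kuhn–Tucker (KKT) pair that satisfies Robinson's constraint qualification, strict complementarity and a second order condition. Their analysis rests on two facts: $M$ is nonsingular, so that $F$ is twice differentiable, and $\nabla^2_{xx}F$ is positive definite for large $\tau$.

Later work changed the hypotheses on the solution. Sun, Sun and Zhang [20] obtained a linear rate without strict complementarity, assuming nondegeneracy and the strong second order sufficient condition. Wang and Ding [23] and Hang and Sarabi [12] allowed nonunique multipliers and derived quadratic growth of $F$ from second order sufficiency. For linear semidefinite programs, the fast convergence of the inner Newton method in [24, 25] is proved by assuming that each subproblem is nondegenerate. Ding, Lu and Yang [7] showed that subproblems inherit strict complementarity and quadratic growth from a regular program when the multiplier is nearly optimal.

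This paper asks what remains true when nothing is assumed about the solutions of (1.1) and $U$ need not be close to a Lagrange multiplier. Our main result, Theorem 9, concerns problems in which $f$ and the entries of $C$ are polynomials of degree at most two. This class includes bilinear matrix inequalities, nonconvex quadratically constrained programs, and low rank factorizations of linear semidefinite programs. For each $\tau$, and each $U$ outside a proper algebraic set, every stationary point of $F(\cdot,U,\tau)$ has analytic local coordinates $(u,v,W,z)$, with $W$ a symmetric matrix, in which

$$F=\text{const}+\|u\|^2-\|v\|^2+\|W_+\|^2 .$$

In particular, the two facts used in [21] hold at every strict local minimizer of the subproblem, however degenerate (1.1) may be. The theorem is false for cubic data.

We prove three further results.

* For $C^2$ semialgebraic data and almost every $U$, the error of the multiplier estimate $M_+$ is $O(\|\nabla_xF\|)$ near each stationary point. Any Łojasiewicz exponent $\theta\ge1/2$ of the ordinary Lagrangian is then valid for $F$. Moreover, $M$ is nonsingular at each isolated stationary point (Section 2.2).
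* For the same data and almost every starting multiplier, the exact algorithm never meets an exceptional multiplier. Here the parameters must come from a countable set, and the dual step length must avoid a finite set depending on $\tau$. For convex problems every step length in $(0,1)$ is allowed, but the unit step can fail (Theorem 13 and Example 14).
* For quadratic data and almost every constant term in $C$, the hypotheses of [20] hold at every strict local minimizer of the constrained problem (Theorem 15).

The constants in our estimates depend on $U$ and on the stationary point. We claim no bound that is uniform along a run of the algorithm.

Generic regularity is known when both the objective and the constraints are perturbed; see [1, 8, 19]. The closest result is that of Drusvyatskiy, Ioffe and Lewis [10], who treat semialgebraic composite problems under a generic shift of the constraint together with a generic linear term in the objective. The multiplier in (1.2) supplies only the shift, so that theory says nothing about a given objective. With the objective fixed, nonisolated stationary points and singular $M$ can persist for all $U$, which is why $z$ and $W$ occur in the normal form. For a linear semidefinite program, $U$ enters the dual of the subproblem as a linear term, and generic strict complementarity can be deduced from [4, 11]. That route requires convexity.

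Two ideas in the proofs come from elsewhere. Proposition 4 is an inequality of the type found in Teissier's idealistic Bertini theorem [22] and in the construction of strict Thom stratifications [15]; we give a direct proof. Proposition 6 uses the classical observation that a gradient map of constant rank has flat level sets [13].

We use the following notation. The symbol $\bullet$ denotes the inner product of $\mathcal Y$, which is the trace inner product on the matrix part, and $\|\cdot\|$ is the associated norm. Eigenvalues, rank, kernel, nonsingularity and matrix products of elements of $\mathcal Y$ refer to their matrix parts. Every $Y\in\mathcal Y$ can be written as $Y=Y_+-S$ with $S\in K$ and $Y_+S=0$. Conversely,

$$X=X_+,\quad S\in K,\quad XS=0\quad\Longrightarrow\quad(X-S)_+=X. \tag{1.3}$$

Derivatives of mappings are denoted by $D$ and adjoints by $^*$.

Section 2 establishes the first and second order properties of $F$ and the normal form. Section 3 applies them to the algorithm.

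## 2 Properties of $F(x,U,\tau)$ at almost every multiplier

### 2.1 Basic assumptions and tools

**Assumptions.**

(i) $f$ and $C$ are twice continuously differentiable and semialgebraic.

(ii) $f$ and all entries of $C$ are polynomials of degree at most two.

Assumption (ii) implies (i). Each result says which one it needs.

**Remark 1** *Either $l$ or $m$ may be zero. Several matrix inequalities, and in particular scalar inequalities, are covered by letting $\mathcal S^m$ consist of block diagonal matrices with fixed block sizes and carrying out all spectral constructions block by block.*

Throughout this section $\tau>0$ is fixed and is often omitted from the arguments. Put

$$P(x,U)=f(x)+\frac1{2\tau}\|M_+(x,U)\|^2=F(x,U,\tau)+\frac1{2\tau}\|U\|^2 .$$

The gradient of $\frac12\|Y_+\|^2$ is $Y_+$. Hence $P$ is continuously differentiable and, as in [21, Proposition 4],

$$\nabla_xP=\nabla_xF=\nabla_xL(x,M_+),\qquad\nabla_UP=\tau^{-1}M_+ . \tag{2.1}$$

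Let $\Sigma(U)=\{x\mid\nabla_xF(x,U,\tau)=0\}$ be the set of stationary points.

We call a set *thin* if it lies in the zero set of a nonzero polynomial. Thin sets have measure zero. A statement holds for *generic* $U$ if it holds outside a thin set, which may depend on $\tau$ and on the data. We use four standard facts; see [2, 9] for the first three and [3] for the fourth.

**(S1)** Sets and maps defined from semialgebraic ones by first order formulas are semialgebraic. A semialgebraic set is either thin or has an interior point. In a semialgebraic family of sets, the number of connected components is bounded.

**(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection. Up to a thin set, the domain of a semialgebraic map is a finite union of connected open sets on which the map is analytic.

**(S3)** In a semialgebraic family of real functions of one variable, each domain splits into a bounded number of points and of intervals on which the function is monotone.

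**(S4)** If $\psi$ is semialgebraic and $C^1$, then for each $\bar x$ there are $\theta\in[1/2,1)$ and $\kappa>0$ such that
$$|\psi(x)-\psi(\bar x)|^\theta\le\kappa\|\nabla\psi(x)\|\quad\text{near }\bar x .$$
Such a $\theta$ is called a *Łojasiewicz exponent* of $\psi$ at $\bar x$.

By (S4), $F(\cdot,U,\tau)$ is locally constant on $\Sigma(U)$. Its strict local minimizers are therefore isolated points of $\Sigma(U)$.

A *branch* is a bounded semialgebraic map $\hat x$ on an open cube $\Omega\subset\mathcal Y$, with $\hat x(U)\in\Sigma(U)$, that has two further properties. First, $\hat x$ and the maps

$$\hat M(U)=M(\hat x(U),U),\quad\hat X(U)=\hat M(U)_+,\quad\hat Q(U)=\nabla^2_{xx}L(\hat x(U),\hat X(U)),\quad\varphi(U)=P(\hat x(U),U)$$

are analytic. Second, $\hat M$, $\hat X$, $\hat Q$ and $J(U)=D\hat X(U)$ have constant ranks on $\Omega$. On a branch, (2.1) and the chain rule give

$$\hat X=\tau\nabla\varphi,\qquad\text{so that }J(U)\text{ is self-adjoint.} \tag{2.2}$$

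**Lemma 2** *Let Assumption (i) hold, and consider a semialgebraic property of pairs $(x,U)$. Suppose that on every branch the property holds at $(\hat x(U),U)$ for at least one $U$. Then for generic $U$ it holds at all $x\in\Sigma(U)$.*

**Proof.** Consider the semialgebraic set of those $U$ for which the property fails at some stationary point. If this set is not thin, it has an interior point. By (S2) we can select such a stationary point $\hat x(U)$ and pass to a cube on which all the maps above are analytic. On a smaller cube, $\hat x$ is bounded and the ranks are constant. This is a branch on which the property fails everywhere. □

**Lemma 3** *Let $\Omega$ be a cube, and let $\xi(\cdot,\lambda):\Omega_\lambda\to\mathbf R^q$ be a semialgebraic family of maps with $\Omega_\lambda\subset\Omega$. There is a constant $\nu$, independent of $\lambda$, such that*

$$\int_{\Omega_\lambda}\|D_U\xi(U,\lambda)\|\,dU\le\nu\sup_{U\in\Omega_\lambda}\|\xi(U,\lambda)\| .$$

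**Proof.** By (S2) the derivative exists almost everywhere on $\Omega_\lambda$. Restrict a component of $\xi$ to a line parallel to a coordinate axis. On an interval of monotonicity, the integral of the absolute value of its derivative is at most $2\sup\|\xi\|$. By (S3) the number of such intervals is bounded independently of the line and of $\lambda$. Apply Fubini's theorem and sum over the components and the axes. □

### 2.2 First order properties of $F(x,U,\tau)$

The algorithm uses a point $x$ through the multiplier estimate $M_+(x,U)$. We first show that the gradient controls the error of this estimate linearly.

**Proposition 4** *Let Assumption (i) hold. For generic $U$ and every $\bar x\in\Sigma(U)$ there is $\kappa>0$ such that*

$$\|M_+(x,U)-M_+(\bar x,U)\|\le\kappa\|\nabla_xF(x,U,\tau)\|\quad\text{for all }x\text{ near }\bar x. \tag{2.3}$$

**Proof.** The property is semialgebraic. By Lemma 2 it suffices to rule out a branch on which it fails for every $U\in\Omega$. Let $R=1+\sup_\Omega\|\hat x\|$. For $\epsilon,t>0$, let $\Omega_{\epsilon,t}$ be the set of $U\in\Omega$ for which some $x$ satisfies

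$$\|x\|\le R,\qquad\|M_+(x,U)-\hat X(U)\|=t,\qquad\|\nabla_xP(x,U)\|\le\epsilon t,\qquad|P(x,U)-\varphi(U)|\le\epsilon t. \tag{2.4}$$

Fix $U$ and $\epsilon$. Since (2.3) fails, there are points $x_j\to\hat x(U)$ such that

$$\|\nabla_xP(x_j,U)\|<\epsilon t_j,\qquad\text{where }t_j=\|M_+(x_j,U)-\hat X(U)\| .$$

Thus $t_j>0$ and $t_j\to0$. By (S4), $|P(x_j,U)-\varphi(U)|\le\|\nabla_xP(x_j,U)\|$ for large $j$. The semialgebraic set $\{t>0\mid U\in\Omega_{\epsilon,t}\}$ therefore accumulates at $0$, and so it contains an interval $(0,t_0)$. By dominated convergence,

$$\operatorname{vol}\Omega_{\epsilon,t}\to\operatorname{vol}\Omega\quad\text{as }t\downarrow0. \tag{2.5}$$

Let $\xi(U,\epsilon,t)$ be a semialgebraic selection of solutions of (2.4), and put $\psi(U,\epsilon,t)=P(\xi,U)-\varphi(U)$. By (2.1) and (2.2), almost everywhere on $\Omega_{\epsilon,t}$,

$$\nabla_U\psi=(D_U\xi)^*\nabla_xP(\xi,U)+\tau^{-1}\big[M_+(\xi,U)-\hat X(U)\big].$$

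Hence $t/\tau\le\|\nabla_U\psi\|+\epsilon t\|D_U\xi\|$. Integrate this inequality, and apply Lemma 3 to $\psi$ and $\xi$ with $\lambda=(\epsilon,t)$. Since $|\psi|\le\epsilon t$ and $\|\xi\|\le R$, we obtain

$$\operatorname{vol}\Omega_{\epsilon,t}\le\tau\nu(1+R)\,\epsilon$$

with $\nu$ independent of $\epsilon$ and $t$. For small $\epsilon$ this contradicts (2.5). □

**Corollary 5** *Let Assumption (i) hold, let (2.3) hold at $\bar x\in\Sigma(U)$, and put $\bar X=M_+(\bar x,U)$. Then every Łojasiewicz exponent $\theta\in[1/2,1)$ of $L(\cdot,\bar X)$ at $\bar x$ is one of $F(\cdot,U,\tau)$ at $\bar x$.*

**Proof.** Write $M(x,U)=X-\tau S$ with $X=M_+(x,U)$, $S\in K$ and $XS=0$. Expanding the definitions gives

$$P(x,U)-P(\bar x,U)=L(x,\bar X)-L(\bar x,\bar X)+\frac1{2\tau}\|X-\bar X\|^2+\bar X\bullet S .$$

If $\bar X$ has no positive eigenvalue, the last term vanishes. Otherwise let $\lambda$ be its least positive eigenvalue. Then

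$$0\le\lambda\,\bar X\bullet S\le\operatorname{Tr}(\bar XS\bar X)=\operatorname{Tr}\big((\bar X-X)S(\bar X-X)\big)\le\|S\|\,\|X-\bar X\|^2 .$$

By (2.3), $\|X-\bar X\|=O(\|\nabla_xF\|)$ near $\bar x$. By (2.1) it follows that $\|\nabla_xL(x,\bar X)\|=O(\|\nabla_xF\|)$ as well. Therefore

$$|P(x,U)-P(\bar x,U)|=O\big(\|\nabla_xF\|^{1/\theta}+\|\nabla_xF\|^2\big).$$

Since $1/\theta\le2$, the assertion follows. □

Nonsingularity of $M$ is the strict complementarity condition of the subproblem. Where it holds, $F$ is twice continuously differentiable.

**Proposition 6** *Let Assumption (i) hold. For generic $U$, the stationary points at which $M(x,U)$ is nonsingular are dense in $\Sigma(U)$. In particular, $M$ is nonsingular at every isolated stationary point and at every strict local minimizer of $F(\cdot,U,\tau)$.*

**Proof.** Consider a branch and a point $U_0\in\Omega$, and put $X_0=\hat X(U_0)$. By Lemma 2 it suffices to approximate $\hat x(U_0)$ by points of $\Sigma(U_0)$ at which $M$ is nonsingular.

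By the constant rank theorem, $\hat X$ maps a neighborhood of $U_0$ onto a manifold $\mathcal M$, and the level set $\{\hat X=X_0\}$ in this neighborhood is a connected manifold. By (2.2), the tangent space of the level set at any of its points $U$ is

$$\ker J(U)=(\operatorname{range}J(U))^\perp=(T_{X_0}\mathcal M)^\perp .$$

This space does not depend on $U$. Hence the level set is an open subset of $U_0+\ker J(U_0)$.

Let $\Pi\in K$ have as its matrix part the orthogonal projector onto $\ker X_0$. The function $\Pi\bullet\hat X(U)$ is nonnegative and vanishes at $U_0$, so its gradient $J(U_0)\Pi$ is zero. Consequently $\hat X(U_0+s\Pi)=X_0$ for small $s>0$.

Put $x_s=\hat x(U_0+s\Pi)$. Then $\nabla_xL(x_s,X_0)=0$, and $M(x_s,U_0+s\Pi)=X_0-S_s$ with $S_s\in K$ and $X_0S_s=0$. Thus

$$M(x_s,U_0)=X_0-(S_s+s\Pi).$$

This element is nonsingular, and by (1.3) its positive part is $X_0$. So $x_s\in\Sigma(U_0)$, and $x_s\to\hat x(U_0)$ as $s\downarrow0$. □

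### 2.3 Second order properties of $F(x,U,\tau)$

We separate the smooth part of $\|Y_+\|^2$ from the contribution of the eigenvalues near zero.

Let $\bar Y\in\mathcal Y$ have eigenvalues $\lambda_1,\dots,\lambda_m$, of which $r$ are positive and $\beta$ are zero. Let the columns of the $m\times\beta$ matrix $E$ be an orthonormal basis of $\ker\bar Y$. Define a linear operator $V$ on $\mathcal Y$ as follows. It is the identity on $\mathbf R^l$. In an eigenbasis of $\bar Y$, it multiplies the matrix entries $(i,j)$ and $(j,i)$ by

$$1\ \text{ if }\lambda_i,\lambda_j>0,\qquad\frac{\lambda_i}{\lambda_i-\lambda_j}\ \text{ if }\lambda_i>0\ge\lambda_j,\qquad0\ \text{ if }\lambda_i,\lambda_j\le0 . \tag{2.6}$$

Thus $V$ is self-adjoint, and its kernel is

$$N=\{0\}\times\{\Delta\in\mathcal S^m\mid\bar Y_+\Delta=0\}.$$

**Lemma 7** *Near $\bar Y$ there are analytic maps $T$ into $\mathcal Y$ and $\omega$ into $\mathcal S^\beta$ such that*

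$$\|Y_+\|^2=\|T(Y)\|^2+\|\omega(Y)_+\|^2,\qquad\nabla\big(\tfrac12\|T\|^2\big)=T,$$

$$DT(\bar Y)=V,\qquad\omega(\bar Y)=0,\qquad D\omega(\bar Y)\Delta=E^T\Delta E .$$

*Moreover, $T(Y)=Y_+$ if $Y_+$ has rank $r$, and $T(Y)=\bar Y_+$ if $Y-\bar Y\in N$.*

**Proof.** Choose $\gamma>0$ smaller than the absolute value of every nonzero $\lambda_i$. Let $\chi(\lambda)=\lambda$ for $\lambda>\gamma$, and $\chi(\lambda)=0$ for $\lambda<\gamma$. Let $T$ keep the vector part and apply $\chi$ to the matrix part. The function $\chi$ is analytic near the spectrum of $\bar Y$, and $(\chi^2/2)'=\chi$. The formulas for the derivatives involving $T$ therefore follow from the divided difference formula for matrix functions [14, Section 6.6]. The last two assertions follow from the definition of $T$.

Let $R(Y)$ be the spectral projector of $Y$ for the interval $(-\gamma,\gamma)$. It is analytic near $\bar Y$, and the columns of

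$$E(Y)=R(Y)E\,(E^TR(Y)E)^{-1/2}$$

form an orthonormal basis of its range. Put $\omega(Y)=E(Y)^TYE(Y)$. The eigenvalues of $\omega(Y)$ are those of $Y$ in $(-\gamma,\gamma)$, which gives the first identity. The formulas for $\omega(\bar Y)$ and $D\omega(\bar Y)$ follow from $E(\bar Y)=E$ and $\bar YE=0$. □

For $\bar x\in\Sigma(U)$ we use this notation with $\bar Y=M(\bar x,U)$, and we set

$$\bar X=M_+(\bar x,U),\qquad A=DC(\bar x),\qquad Q=\nabla^2_{xx}L(\bar x,\bar X),$$

$$Q_\tau=Q+\tau A^*VA,\qquad\mathcal D=\{h\in\mathbf R^n\mid Qh=0,\ Ah\in N\}.$$

If $M(\bar x,U)$ is nonsingular, then $Q_\tau=\nabla^2_{xx}F(\bar x,U,\tau)$. In general $Q_\tau$ corresponds to the generalized Hessian used in [24, 25].

**Proposition 8** *Let Assumption (i) hold. For generic $U$ and every $\bar x\in\Sigma(U)$:*

(a) *$\ker Q_\tau=\mathcal D$.*

(b) *The map $h\mapsto E^T(Ah)E$ takes $\mathcal D$ onto $\mathcal S^\beta$.*

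(c) *If Assumption (ii) holds, then $C(\bar x+h)-C(\bar x)\in A(\ker Q)+N$ for all $h\in\ker Q$.*

**Proof.** The three properties are semialgebraic. By Lemma 2 we may assume that $\bar x=\hat x(U_0)$ lies on a branch. Write $J=J(U_0)$, and for $\Delta\in\mathcal Y$ put $h_\Delta=D\hat x(U_0)\Delta$.

Since $\hat X$ has constant rank, $\hat X(U)=T(\hat M(U))$ near $U_0$. Differentiating this identity and the identity $\nabla_xL(\hat x(U),\hat X(U))=0$ gives

$$J\Delta=V(\Delta-\tau Ah_\Delta),\qquad Qh_\Delta=A^*J\Delta . \tag{2.7}$$

The range of $J$ lies in $\operatorname{range}V=N^\perp$, and $J$ is self-adjoint. Hence $N\subset\ker J$. If $J\Delta=0$, then (2.7) yields

$$Qh_\Delta=0,\qquad\Delta-\tau Ah_\Delta\in N. \tag{2.8}$$

Therefore

$$N\subset\ker J\subset A(\ker Q)+N. \tag{2.9}$$

**(a)** Clearly $\mathcal D\subset\ker Q_\tau$. By (2.7), $Q_\tau h_\Delta=A^*V\Delta$ for every $\Delta$. If $Q_\tau h=0$, then

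$$VAh\bullet\Delta=h^TQ_\tau h_\Delta=0\quad\text{for every }\Delta .$$

So $VAh=0$, and then $Qh=0$. Thus $h\in\mathcal D$.

**(b)** Let $\Gamma\in\mathcal S^\beta$ and $\Delta=(0,E\Gamma E^T)$. Then $\Delta\in N\subset\ker J$, and (2.8) shows that $h_\Delta\in\mathcal D$. Since $\hat M$ has constant rank, its derivative $\Delta-\tau Ah_\Delta$ satisfies $E^T(\Delta-\tau Ah_\Delta)E=0$. Hence $\Gamma=\tau E^T(Ah_\Delta)E$.

**(c)** Let $h\in\ker Q$, and let $h(U)$ be the orthogonal projection of $h$ onto $\ker\hat Q(U)$. It is analytic in $U$ because $\hat Q$ has constant rank. The function $L(\cdot,\hat X(U))$ is quadratic. Hence $\hat x(U)$ and $\hat x(U)+h(U)$ are both stationary points of it, and

$$L(\hat x(U)+h(U),\hat X(U))=L(\hat x(U),\hat X(U)).$$

Differentiate at $U_0$ in a direction $\Delta$. The derivatives with respect to $x$ vanish on both sides, which leaves

$$J\Delta\bullet C(\bar x+h)=J\Delta\bullet C(\bar x).$$

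Thus $C(\bar x+h)-C(\bar x)\in(\operatorname{range}J)^\perp=\ker J$, and (2.9) completes the proof. □

From now on, $\mathcal E_\tau$ denotes the zero set of a nonzero polynomial on $\mathcal Y$ that contains the exceptional sets of Propositions 4, 6 and 8.

**Theorem 9** *Let Assumption (ii) hold, let $U\notin\mathcal E_\tau$, and let $\bar x\in\Sigma(U)$. There are analytic coordinates*

$$(u,v,W,z)\in\mathbf R^{a}\times\mathbf R^{b}\times\mathcal S^\beta\times\mathbf R^{d}$$

*on a neighborhood of $\bar x$, vanishing at $\bar x$, in which*

$$F(x,U,\tau)=F(\bar x,U,\tau)+\|u\|^2-\|v\|^2+\|W_+\|^2 . \tag{2.10}$$

*Here $a$ and $b$ are the numbers of positive and negative eigenvalues of $Q_\tau$, and $\beta=\dim\ker M(\bar x,U)$.*

**Proof.** By Lemma 7, $F=F_0+\|W_+\|^2$ near $\bar x$, where the functions

$$F_0(x)=f(x)+\frac1{2\tau}\Big[\|T(M(x,U))\|^2-\|U\|^2\Big],\qquad W(x)=\frac{\omega(M(x,U))}{\sqrt{2\tau}}$$

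are analytic. Also

$$\nabla F_0(x)=\nabla_xL\big(x,T(M(x,U))\big),\qquad\nabla^2F_0(\bar x)=Q_\tau .$$

We first construct a manifold of stationary points of $F_0$ with tangent space $\mathcal D$. Let $\pi$ be the orthogonal projection of $\mathcal Y$ onto $N^\perp$, and put

$$\Phi(h)=\pi\big(C(\bar x+h)-C(\bar x)\big),\qquad h\in\ker Q .$$

By Proposition 8(c), $\Phi$ takes its values in the linear space $\pi A(\ker Q)$. Its derivative at $0$ maps onto that space and has kernel $\mathcal D$. Hence $Z=\bar x+\Phi^{-1}(0)$ is, near $\bar x$, an analytic manifold with tangent space $\mathcal D$ at $\bar x$.

For $x\in Z$ near $\bar x$ we have $M(x,U)-M(\bar x,U)\in N$, so $T(M(x,U))=\bar X$. Since $L(\cdot,\bar X)$ is quadratic,

$$\nabla F_0(x)=\nabla_xL(x,\bar X)=Q(x-\bar x)=0 .$$

Next we choose coordinates. Let $y(x)$ be an analytic submersion with $Z=\{y=0\}$ near $\bar x$. By Lemma 7 and Proposition 8(b), $DW(\bar x)$ maps $\ker Dy(\bar x)=\mathcal D$ onto $\mathcal S^\beta$. Thus $(y,W)$ is a submersion, and it can be completed to analytic coordinates $(y,W,z)$ that vanish at $\bar x$. The gradient of $F_0$ vanishes on $\{y=0\}$, so Taylor's formula gives

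$$F_0=F_0(\bar x)+y^T\Lambda(y,W,z)\,y$$

with an analytic symmetric matrix $\Lambda$. The matrix $\Lambda_0=\Lambda(0,0,0)$ is nonsingular, because $\ker\nabla^2F_0(\bar x)=\mathcal D$ by Proposition 8(a).

It remains to apply the usual argument for the Morse lemma with parameters. Define $R=(\Lambda_0^{-1}\Lambda)^{1/2}$ by the binomial series about the identity. Each power of $\Lambda_0^{-1}\Lambda$ is symmetric with respect to the form $\Lambda_0$, so $R^T\Lambda_0=\Lambda_0R$. Hence $R^T\Lambda_0R=\Lambda$. Now $(Ry,W,z)$ are analytic coordinates, and

$$F_0=F_0(\bar x)+(Ry)^T\Lambda_0(Ry).$$

A linear change of the first group of coordinates gives (2.10). □

Every form (2.10) occurs, and for all $U$: take $x=(u,v,W,z)$, $f=\|u\|^2-\|v\|^2$ and $G(x)=-W$.

**Corollary 10** *Under the hypotheses of Theorem 9 the following statements hold.*

(a) *There is $\kappa>0$ such that $\operatorname{dist}(x,\Sigma(U))\le\kappa\|\nabla_xF(x,U,\tau)\|$ near $\bar x$, and $1/2$ is a Łojasiewicz exponent of $F(\cdot,U,\tau)$ at $\bar x$.*

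(b) *The point $\bar x$ is a local minimizer if and only if $Q_\tau\succeq0$. In that case, for some $\gamma>0$,*
$$F(x,U,\tau)\ge F(\bar x,U,\tau)+\gamma\operatorname{dist}(x,\Sigma(U))^2\quad\text{near }\bar x .$$

(c) *If $\bar x$ is isolated in $\Sigma(U)$, then $M(\bar x,U)$ and $\nabla^2_{xx}F(\bar x,U,\tau)$ are nonsingular. If $\bar x$ is a strict local minimizer, this Hessian is positive definite. In both cases Newton's method converges quadratically to $\bar x$ from nearby points, and $\bar x$ extends to a locally unique stationary point that depends analytically on $(U,\tau)$.*

**Proof.** In the coordinates of Theorem 9 the gradient is $2(u,-v,W_+,0)$. The stationary set is $\{u=0,\ v=0,\ W\preceq0\}$, and the distance to it is $\|(u,v,W_+)\|$. A diffeomorphism changes distances and gradient norms locally by bounded factors. This proves (a).

The origin is a local minimizer exactly when $b=0$, which gives (b). It is an isolated stationary point exactly when $\beta=d=0$. In that case $F$ is analytic near $(\bar x,U,\tau)$ with a nonsingular Hessian in $x$, and (c) follows. □

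As a standard consequence of the exponent $1/2$ [17], every bounded sequence generated on such a subproblem by steepest descent, with Armijo backtracking from a fixed trial step, converges R-linearly.

A smooth function is called *Morse–Bott* if its stationary set is locally a manifold whose tangent space is the kernel of the Hessian. Theorem 9 with $m=0$ gives the following result.

**Corollary 11** (a) *For every map $g:\mathbf R^n\to\mathbf R^l$ with polynomial components of degree at most two, $\|g(x)-b\|^2$ is a Morse–Bott function for generic $b$.*

(b) *Consider any linear semidefinite program $\min\{C_0\bullet X\mid\mathcal AX=b,\ X\succeq0\}$, any factorization $X=RR^T$ with a fixed number of columns as in [6], and any $\tau>0$. For generic $y$ the function*

$$R\mapsto C_0\bullet RR^T-y^T\big(\mathcal A(RR^T)-b\big)+\frac\tau2\|\mathcal A(RR^T)-b\|^2$$

*is Morse–Bott.*

The next example shows why the assumptions are needed.

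**Example 12** (a) *Theorem 9 fails for cubic data.* Let $f=2x_1^2x_2-x_2^2$, $g=x_2-x_1^2$ and $m=0$. Then $f=x_1^4-g^2$, so

$$F=x_1^4+(\tau/2-1)g^2-Ug .$$

The pair $(x_1,g)$ is a global coordinate system. For $\tau>2$ and every $U$, the unique minimizer of $F$ has a singular Hessian.

(b) *Semialgebraicity cannot be replaced by smoothness in the last assertion of Proposition 6.* Let $n=m=1$, $l=0$ and $G(x)=x$. Let $f'\ge0$ be a $C^\infty$ function whose zero set is a Cantor set $D$ of positive measure. For $\bar x\in D$ and $U=\tau\bar x$,

$$\nabla_xF=f'(x)-\tau[\bar x-x]_+ .$$

Since $f''(\bar x)=0$, this is negative just to the left of $\bar x$. To the right it is nonnegative and vanishes on no interval. So $\bar x$ is a strict local minimizer with $M=0$, for a set of $U$ of positive measure.

## 3 An augmented Lagrangian algorithm and the regularity of its subproblems

The multipliers produced by the algorithm need not be generic. For instance, $M_+$ often has low rank. We therefore allow a step length in the multiplier update. The classical method is the case $\alpha_k=1$.

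**Algorithm**

**Step 0** Choose $U^0\in\mathcal Y$ and put $k=0$.

**Step 1** Choose $\tau_k>0$ and $\alpha_k>0$. Find any stationary point $x^k$ of $F(\cdot,U^k,\tau_k)$.

**Step 2** If $M_+(x^k,U^k,\tau_k)=U^k$, stop with the KKT pair $(x^k,U^k)$.

**Step 3** Put
$$U^{k+1}=U^k+\alpha_k\tau_k\nabla_UF(x^k,U^k,\tau_k)=(1-\alpha_k)U^k+\alpha_kM_+(x^k,U^k,\tau_k).$$

**Step 4** Increase $k$ by one and return to Step 1.

We call (1.1) *convex* if $f$ is convex, $g$ is affine, and $G$ is concave in the semidefinite order.

**Theorem 13** *Let Assumption (i) hold. For every $\tau>0$ there is a finite set $I_\tau\subset\mathbf R$ such that the following statements are true.*

(a) *Let $\Theta$ be a countable set of pairs $(\tau,\alpha)$ with $\alpha\notin I_\tau$. For almost every $U^0$, every run with parameters in $\Theta$ satisfies $U^k\notin\mathcal E_{\tau_k}$ for all $k$ for which it is defined. Thus Propositions 4, 6 and 8 apply to all stationary points of all its subproblems. Under Assumption (ii), so do Theorem 9 and Corollary 10.*

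(b) *If (1.1) is convex, then $I_\tau\cap(0,1)=\emptyset$.*

The parameters may be chosen adaptively within $\Theta$. Since $I_\tau$ is finite, the step lengths may be arbitrarily close to one.

**Proof.** **(a)** Fix $\tau$. For $U\notin\mathcal E_\tau$, inequality (2.3) shows that $M_+(\cdot,U)$ is locally constant on $\Sigma(U)$. By (S1) it takes a bounded number of values there. List these values in lexicographic order and apply (S2). This yields finitely many analytic maps $X_i$ on connected open sets $\Omega_i$ with the following property: for $U$ outside a thin set, the values of $M_+(\cdot,U)$ on $\Sigma(U)$ are the $X_i(U)$ with $U\in\Omega_i$.

Choose a point $U_i\in\Omega_i$ for each $i$. The polynomial

$$\alpha\mapsto\det\big((1-\alpha)\mathrm{Id}+\alpha DX_i(U_i)\big)$$

equals $1$ at $\alpha=0$. Let $I_\tau$ be the finite set of real roots of these polynomials.

Let $\alpha\notin I_\tau$. The Jacobian determinant of $U\mapsto(1-\alpha)U+\alpha X_i(U)$ is analytic on $\Omega_i$ and is not identically zero. This map is therefore a local diffeomorphism outside a null set, and the preimage of a null set is null. Hence the multipliers from which one iteration with parameters $(\tau,\alpha)$ can reach a given null set form a null set.

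Let $\mathcal N_0$ be the union of the sets $\mathcal E_\tau$ for the values of $\tau$ occurring in $\Theta$. Let $\mathcal N_{j+1}$ be the set from which one iteration with parameters in $\Theta$ can reach $\mathcal N_j$. Since $\Theta$ is countable, all these sets are null. Every $U^0$ outside their union has the stated property.

**(b)** If (1.1) is convex, then $\|M_+\|=\operatorname{dist}(\tau C(x)-U,K)$ is convex in $(x,U)$, and so is $P$. Stationary points minimize $P(\cdot,U)$. Hence $X_i/\tau$ is the gradient on $\Omega_i$ of the convex function $\min_xP(x,U)$. Thus $DX_i$ is positive semidefinite, and the determinants above are positive for $0<\alpha<1$. □

Theorem 13 assumes exact stationary points. If the subproblems are solved inexactly, one can add to $U^k$, after $\tau_k$ has been chosen, an independent and arbitrarily small random perturbation that has a density. The perturbed multiplier lies outside $\mathcal E_{\tau_k}$ with probability one, whatever the step length. Without such a perturbation the unit step can fail.

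**Example 14** Consider the convex, strictly feasible problem

$$\min\ \tfrac12x_1^2\quad\text{s.t.}\quad x_2=0,\quad x_1+x_2-x_3^2\ge0 .$$

Let $U^0=(\lambda,\mu)$ with $\lambda>\mu>0$, and take $\tau_k=\tau$ and $\alpha_k=1$. The nonnegative convex function $P(\cdot,U^0)$ vanishes at $(0,\lambda/\tau,0)$. So every stationary point has $M_+=0$ and $x_2=\lambda/\tau\ne0$. Thus $x^0$ is infeasible and $U^1=0$. The next subproblem is to minimize

$$F(x,0,\tau)=\tfrac12x_1^2+\tfrac\tau2x_2^2+\tfrac\tau2[x_3^2-x_1-x_2]_+^2 .$$

Its only stationary point is $0$. There $M$ is singular, and $F$ grows like $x_3^4$ along the third axis. So Corollary 10 fails at the second iteration, for every $\tau$ and an open set of starting multipliers.

Finally we return to local convergence of the classical method. Consider the problems

$$\min\ f(x)\quad\text{s.t.}\quad C(x)-B\in K, \tag{3.1}$$

in which only the constant term $B\in\mathcal Y$ varies. At a feasible point $\bar x$ put $S=C(\bar x)-B$ and $A=DC(\bar x)$. Let $\mathcal T$ be the tangent space at $S$ to the manifold of elements of $K$ with the same rank as $S$. The point $\bar x$ is *nondegenerate* if $A\mathbf R^n+\mathcal T=\mathcal Y$. A nondegenerate local minimizer has a unique Lagrange multiplier $\bar X$ [5, 18]. Under strict complementarity, the second order sufficient condition reads

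$$h^T\nabla^2_{xx}L(\bar x,\bar X)h+2\operatorname{Tr}\big(\bar X(Ah)S^\dagger(Ah)\big)>0\quad\text{for all }h\ne0\text{ with }Ah\in\mathcal T, \tag{3.2}$$

where $S^\dagger$ is the Moore–Penrose inverse. This is the conclusion of [21, Lemma 9]. It is weaker than Assumption (iv) of that paper.

**Theorem 15** *Let Assumption (ii) hold. For generic $B$, every local minimizer $\bar x$ of (3.1) is nondegenerate and has the following properties.*

(a) *There is $\gamma>0$ such that $f(x)\ge f(\bar x)+\gamma\operatorname{dist}(x,Z)^2$ for all feasible $x$ near $\bar x$, where $Z$ is the set of feasible points with objective value $f(\bar x)$.*

(b) *If $\bar x$ is a strict local minimizer, then strict complementarity and (3.2) hold.*

In case (b) the hypotheses of [20] are satisfied. Hence, for all large $\tau$, the classical method applied to (3.1) converges locally at a linear rate with ratio $O(1/\tau)$. Example 12(a) shows that Theorem 15 fails for cubic data.

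**Proof.** Generic nondegeneracy is known [18]. It follows from Sard's theorem applied to $(x,S)\mapsto C(x)-S$, with $S$ ranging over the elements of $K$ of a fixed rank. The exceptional set is semialgebraic and null, hence thin.

Properties (a) and (b) are semialgebraic. Suppose that the set of $B$ for which one of them fails is not thin. By (S2) there are an open ball $\Omega$ and analytic maps $\hat x$, $\hat X$ and $\delta>0$ on $\Omega$ such that:

* $\hat x(B)$ violates (a) or (b);
* $\hat x(B)$ minimizes $f$ over the feasible points of (3.1) within distance $\delta(B)$;
* $\hat X(B)$ is its Lagrange multiplier.

Put $\phi(B)=f(\hat x(B))$. For fixed $B$, the function $B'\mapsto\hat X(B)\bullet\big(C(\hat x(B'))-B'\big)$ is nonnegative and vanishes at $B$, so its derivative there is zero. Together with $\nabla_xL(\hat x,\hat X)=0$, this gives $\nabla\phi=\hat X$.

Shrink $\Omega$ and choose $\tau>\sup_\Omega\|D\hat X\|$. The map $B\mapsto\tau B+\hat X(B)$ is then a local diffeomorphism, so its image is open. Choose $B_0\in\Omega$ such that, with $x_0=\hat x(B_0)$ and $X_0=\hat X(B_0)$,

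$$U_0=\tau B_0+X_0\notin\mathcal E_\tau .$$

By (1.3), $M_+(x_0,U_0)=X_0$. Hence $x_0\in\Sigma(U_0)$.

We claim that $x_0$ is a local minimizer of $P(\cdot,U_0)$. For $x$ near $x_0$ put

$$X=M_+(x,U_0),\qquad B=B_0+(X_0-X)/\tau .$$

Then

$$C(x)-B=\big(X-M(x,U_0)\big)/\tau\in K . \tag{3.3}$$

Also $B\to B_0$ as $x\to x_0$, so $\|x-\hat x(B)\|<\delta(B)$ for $x$ close to $x_0$. Therefore

$$f(x)\ge\phi(B)\ge\phi(B_0)+X_0\bullet(B-B_0)-\frac\tau2\|B-B_0\|^2=f(x_0)+\frac{\|X_0\|^2-\|X\|^2}{2\tau},$$

which is the claim.

By (2.3) and (S4), every $x\in\Sigma(U_0)$ near $x_0$ has $M_+(x,U_0)=X_0$ and $P(x,U_0)=P(x_0,U_0)$. By (3.3) it is feasible for $B_0$, and $f(x)=f(x_0)$. Thus $\Sigma(U_0)\subset Z$ near $x_0$.

If $x$ is feasible for $B_0$, then $M(x,U_0)\in X_0-K$, so $\|M_+(x,U_0)\|\le\|X_0\|$. For such $x$ near $x_0$, Corollary 10(b) gives

$$f(x)-f(x_0)\ge P(x,U_0)-P(x_0,U_0)\ge\gamma\operatorname{dist}(x,\Sigma(U_0))^2\ge\gamma\operatorname{dist}(x,Z)^2 .$$

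So $x_0$ satisfies (a).

Suppose now that $x_0$ is a strict local minimizer of (3.1) with $B=B_0$. Then it is isolated in $Z$, and hence in $\Sigma(U_0)$. By Corollary 10, $Q_\tau\succ0$, and $M(x_0,U_0)=X_0-\tau S$ is nonsingular. The latter is strict complementarity.

Let $\xi_i$ and $\sigma_j$ be the positive eigenvalues of $X_0$ and $S$, and use a common eigenbasis. If $Ah\in\mathcal T$, then the vector part of $Ah$ vanishes, and so does its block on the range of $X_0$. By (2.6),

$$\tau\,Ah\bullet VAh=2\sum_{i,j}\frac{\tau\xi_i}{\xi_i+\tau\sigma_j}(Ah)_{ij}^2\le2\sum_{i,j}\frac{\xi_i}{\sigma_j}(Ah)_{ij}^2=2\operatorname{Tr}\big(X_0(Ah)S^\dagger(Ah)\big).$$

Hence $Q_\tau\succ0$ implies (3.2), and $x_0$ satisfies (b). This contradicts the choice of $\hat x$. □
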